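\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\HS}{\mathcal{L}_2^0}
\DeclareMathOperator{\Ran}{Ran}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Adapted controllability of integro-differential equations with fBm]
{A SHARP CRITERION FOR ADAPTED CONTROLLABILITY OF NEUTRAL STOCHASTIC
INTEGRO-DIFFERENTIAL EQUATIONS DRIVEN BY FRACTIONAL BROWNIAN MOTION WITH $H>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study neutral delay integro-differential equations in a Hilbert space with a bounded control operator and additive fractional noise of Hurst parameter $H\in(\frac12,1)$. The coefficients are Lipschitz, and the neutral term is either contractive or strictly delayed. Let $c(h)$ be the cost of null control in time $h$ for the linear deterministic equation without memory. Under the usual surjectivity hypothesis on the linear part, we prove that the system is exactly controllable by \emph{adapted} square integrable controls, for every bounded noise coefficient, if and only if $\int_0^Th^{2H-1}c(h)^2dh<\infty$. The drift and the memory need not be small, and the control is a sampled feedback. Assuming only $\int_0^Thc(h)^2dh<\infty$, and no surjectivity, we determine all random terminal values of the neutral variable. Heat and transport equations with memory illustrate the resulting thresholds.
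\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Exact controllability, adapted controls, neutral integro-differential equations, resolvent operators, fractional Brownian motion.

\smallskip
\noindent\textbf{AMS Subject Classification:} 93B05; 60G22; 60H20.

\section{Introduction}

Fractional Brownian motion (fBm) with Hurst parameter $H>\frac12$ is a standard model for noise with long memory \cite{MV}. It is also smoother than Brownian motion, which matters for control. If $\beta$ is a Brownian motion, no adapted square integrable control brings the solution of $dx=u\,dt+d\beta$ to a deterministic point at time $T$; see \cite{LYZ,BZ}. The fluctuation of an fBm over a time $h$ has size only $h^H$, so a controller may be able to remove it with finite energy. Our purpose is to decide when this can be done for the system
\begin{equation}\label{eq1}
\left\{
\begin{aligned}
dz(t)&=\Big[Az(t)+\int_0^tB(t-s)z(s)\,ds+F(t,x(t-\rho(t)))+Lu(t)\Big]dt\\
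&\qquad+\sigma(t)\,dB^H(t),\\
z(t)&=x(t)+G(t,x(t-r(t))),\qquad 0\le t\le T,\\
x(t)&=\varphi(t),\qquad -\tau\le t\le0 .
\end{aligned}\right.
\end{equation}
Here $X\ne\{0\}$, $U$ and $Y$ are real separable Hilbert spaces. The operator $A$ generates a strongly continuous semigroup $S(t)$ on $X$, the $B(t)$ map $D(A)$ into $X$, and $L\in\mathcal L(U,X)$. The process $B^H$ is a $Y$-valued fBm with $H\in(\frac12,1)$, the coefficient $\sigma$ is deterministic, and the delays $r,\rho:[0,T]\to[0,\tau]$ are continuous. We call $z$ the neutral variable.

Mild solutions of such equations were constructed by Caraballo and Diop \cite{CD}, using Grimmer's resolvent operator $R(t)$ \cite{Gr}. The main theorem of Lakhel \cite[Theorem 3.3]{La} (we refer throughout to the arXiv version) asserts that every $x_1\in X$ can be reached at time $T$ when $F$ is Lipschitz, $G$ has Lipschitz constant below $\frac12$, $\sigma$ is square integrable, and
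\begin{equation}\label{WR}
W^Ru=\int_0^TR(T-s)Lu(s)\,ds
\end{equation}
maps $L^2(0,T;U)$ onto $X$. Impulsive and fractional order variants appear in \cite{La2,La3}, and Boufoussi and Mouchtabih \cite{BM} treat $H<\frac12$.

Three difficulties remain. First, the controls of \cite{La,BM} are built from $\int_0^TR(T-s)\sigma(s)dB^H(s)$, so they use the future of the noise. The same defect of related constructions was recently pointed out in \cite[Section 6]{JAM}. Second, the statement of \cite{La} needs a further hypothesis even for such controls, as Remark \ref{counter} shows. In \cite{BM} the Lipschitz constants are required to be small. Third, $W^R$ is not onto for parabolic equations such as the example of \cite{La}; compare \cite{Tr,POP}.

Let $c(h)\in[0,\infty]$ be the cost of steering $y'=Ay+Lv$ to zero in time $h$. We allow any Lipschitz $F$, and any Lipschitz $G$ which is contractive or strictly delayed. We prove the following.
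\begin{itemize}
\item[(i)] If $W^R$ is onto, then \eqref{eq1} is controllable by adapted square integrable controls for all bounded $\sigma$ if and only if
\[
\int_0^Th^{2H-1}c(h)^2\,dh<\infty .
\]
Theorem \ref{main} gives the corresponding criterion for $\sigma\in L^p$, $2\le p\le\infty$. When it holds, one feedback law works for all $B$, $F$ and $\sigma$ in these classes. When it fails, one $\sigma$ of rank one prevents controllability for all $B$, $F$ and $G$.
\item[(ii)] If $\int_0^Thc(h)^2dh<\infty$, we describe all random variables $z(T)$ that adapted controls can produce, whether or not $W^R$ is onto. When it is onto, this gives a necessary and sufficient condition for each individual $\sigma$ (Theorem \ref{reach}).
\item[(iii)] With anticipating controls, the statement of \cite{La} becomes true if one adds $\liminf_{h\to0}h^{3/2}c(h)=0$, and it stays false if one adds only $c(h)=O(h^{-3/2})$ (Theorem \ref{antic}). We do not claim that this last condition is necessary for a given system, and it does not contain the smallness condition of \cite{BM}.
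\end{itemize}

The closest work on adapted controls concerns the representation of random variables by ordinary integrals: see L\"u, Yong and Zhang \cite{LYZ}, Dokuchaev \cite{Do}, Bank, Soner and Vo\ss{} \cite{BSV}, and Biagini and \v Zitkovi\'c \cite{BZ}. Our Lemma \ref{linear} is an operator version of \cite[Theorem 2.1]{BZ}. Correcting the state on a geometric sequence of intervals is the idea of Lebeau and Robbiano \cite{LR}, applied to source terms by Liu, Takahashi and Tucsnak \cite{LTT}; see the survey \cite{Ma}. The absorption step in our proof of necessity is in the spirit of Miller \cite{Mi}. For deterministic systems, invariance of reachable sets under perturbations is studied in \cite{Se87,ELT}. We know of no earlier necessary and sufficient condition for adapted controllability of \eqref{eq1}.

Section 2 collects what we need on fBm, resolvent operators and the function $c$. The theorems are stated and proved in Section 3, and Section 4 applies them to three examples.

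\section{Preliminaries}

We write $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$. The letter $C$ denotes a finite constant which may change from line to line, and $a\asymp b$ means $C^{-1}a\le b\le Ca$.

\subsection{Fractional Brownian motion}

We refer to \cite[Chapter 5]{Nu} for this material. Let $(\beta_n)_{n\ge1}$ be a nonempty, finite or countable family of independent Brownian motions. Let $\cF_0$ be a $\sigma$-field which is independent of them and contains the null sets, and let $\cF_t$ be generated by $\cF_0$ and the $\beta_n(s)$, $s\le t$. Define $K_H(t,s)$ for $0<s\le t$ by $K_H(s,s)=0$ and
\begin{equation}\label{kernel}
\partial_tK_H(t,s)=c_H\,(t/s)^{H-\frac12}(t-s)^{H-\frac32},
\end{equation}
where $c_H>0$ is a normalizing constant. Then $\beta^H_n(t)=\int_0^tK_H(t,s)d\beta_n(s)$ is an fBm which generates the same filtration as $\beta_n$. We put
\[
B^H=\sum_n\sqrt{\lambda_n}\,\beta_n^He_n,
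\]
where $(e_n)$ is orthonormal in $Y$, $\lambda_n>0$ and $\sum\lambda_n<\infty$.

An operator $\psi$ from $Y$ to $X$ is identified with the sequence $\psi_n=\sqrt{\lambda_n}\psi e_n$, and $\HS$ is the Hilbert space with norm $\|\psi\|^2=\sum_n\|\psi_n\|^2$. For $\psi\in L^2(0,T;\HS)$ the Wiener integral is
\begin{equation}\label{wiener}
\int_0^T\psi\,dB^H=\sum_n\int_0^T\Big(\int_s^T\psi_n(t)\,\partial_tK_H(t,s)\,dt\Big)d\beta_n(s).
\end{equation}

\begin{lemma}\label{lemW}
For $0\le a<b\le T$ and $\psi\in L^2(a,b;\HS)$,
\[
\Big\|\int_a^b\psi\,dB^H\Big\|_2^2\le2H(b-a)^{2H-1}\int_a^b\|\psi(s)\|^2ds .
\]
\end{lemma}

\begin{proof}
This is standard. The left side equals $H(2H-1)\iint\langle\psi(s),\psi(t)\rangle|t-s|^{2H-2}ds\,dt$. Bound the inner product by $\frac12(\|\psi(s)\|^2+\|\psi(t)\|^2)$.
\end{proof}

By the martingale representation theorem, a square integrable $\cF_T$-measurable variable $\xi$ with values in a separable Hilbert space has a unique expansion
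\begin{equation}\label{mrt}
\xi=\xi_0+\sum_{n\ge1}\int_0^T\xi_n(s)\,d\beta_n(s),
\end{equation}
with $\xi_0=\E[\xi|\cF_0]$ and predictable $\xi_n$. Moreover $\|\xi\|_2^2=\|\xi_0\|_2^2+\sum_n\int_0^T\|\xi_n(s)\|_2^2ds$.

\subsection{Partial integro-differential equations}

We give $D(A)$ the graph norm and keep the assumptions of \cite{La}.
\begin{itemize}
\item[$(\mathcal A.1)$] $A$ generates a strongly continuous semigroup $S(t)$ on $X$.
\item[$(\mathcal A.2)$] $B(t)\in\mathcal L(D(A),X)$. For each $y\in D(A)$, the function $B(\cdot)y$ is bounded on $[0,\infty)$ and has a bounded, uniformly continuous derivative.
\end{itemize}
By \cite[Theorem 3.7]{Gr} there is a unique resolvent operator. It is a strongly continuous family $R(t)\in\mathcal L(X)$ with $R(0)=I$. For $y\in D(A)$, the function $R(\cdot)y$ is continuous in $D(A)$, is continuously differentiable in $X$, and satisfies
\begin{equation}\label{res}
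R'(t)y=AR(t)y+\int_0^tB(t-s)R(s)y\,ds .
\end{equation}
Fix $M$ with $\|S(t)\|,\|R(t)\|\le M$ on $[0,T]$. The next lemma goes back to Desch, Grimmer and Schappacher \cite{DGS}. We include its proof.

\begin{lemma}\label{lemR}
There is a bounded, strongly continuous family $P(t)\in\mathcal L(X)$ such that
\[
R(t)y=S(t)y+\int_0^tS(t-s)P(s)y\,ds,\qquad y\in X,\quad 0\le t\le T .
\]
\end{lemma}

\begin{proof}
By the uniform boundedness principle, $B(t)$ and $B'(t)$ are bounded in $\mathcal L(D(A),X)$. Put $V(t)y=\int_0^tR(s)y\,ds$. For $y\in D(A)$, integration of \eqref{res} gives
\[
AV(t)y=R(t)y-y-\int_0^tB(t-s)V(s)y\,ds .
\]
Gronwall's lemma yields $\|V(t)y\|_{D(A)}\le C\|y\|$. By density, this bound and the continuity of $V(\cdot)y$ in $D(A)$ hold for all $y\in X$. Hence
\[
P(t)y=B(0)V(t)y+\int_0^tB'(t-s)V(s)y\,ds
\]
is bounded and strongly continuous. For $y\in D(A)$, integration by parts shows that $P(t)y$ is the integral in \eqref{res}. Variation of constants gives the formula on $D(A)$, and density gives it on $X$.
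\end{proof}

\subsection{The cost of fast controls}

For $0<h\le T$, $v\in L^2(0,h;U)$ and $y\in X$, let
\begin{gather*}
W_hv=\int_0^hS(h-s)Lv(s)\,ds,\\
|y|_h=\inf\{\|v\|:W_hv=y\},\qquad c(h)=\sup_{\|y\|\le1}|S(h)y|_h,
\end{gather*}
with $\inf\emptyset=\infty$. We identify $L^2(a,a+h;U)$ with $L^2(0,h;U)$ by translation. Note that
\[
\|W_h^*y\|^2=\int_0^h\|L^*S(s)^*y\|^2ds .
\]
By Douglas' lemma \cite{Dg}, $|x|_h$ and $c(h)$ are the best constants in
\begin{equation}\label{dual}
|\langle x,y\rangle|\le|x|_h\|W_h^*y\|,\qquad\|S(h)^*y\|\le c(h)\|W_h^*y\|\qquad(y\in X),
\end{equation}
and are infinite when no finite constant works. If $c(h)<\infty$, the same lemma provides a linear map $N_h:X\to L^2(0,h;U)$ with
\begin{equation}\label{N}
S(h)+W_hN_h=0,\qquad\|N_h\|=c(h).
\end{equation}

A null control can be prolonged by zero, so $c$ is nonincreasing. Fixing $y\neq0$ in \eqref{dual} shows that $\liminf_{h\to0}h^{1/2}c(h)>0$. If $L$ is onto, with bounded right inverse $L^+$, the control $-h^{-1}L^+S(\cdot)y$ shows that $c(h)\asymp h^{-1/2}$ for small $h$.

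When $W_h$ is onto, we write $J_h=W_h^*(W_hW_h^*)^{-1}$ for its right inverse.

\begin{lemma}\label{lemJ}
Suppose that $W^R$ is onto. There are $\delta,C>0$ such that $W_h$ is onto and $\|J_h\|\le Cc(h)$ whenever $h\le\delta$ and $c(h)<\infty$. In particular, if $c$ is finite on $(0,T]$, then every $W_h$ is onto.
\end{lemma}

\begin{proof}
Surjectivity gives $\|y\|^2\le C\int_0^T\|R(s)^*y\|^2ds$. Lemma \ref{lemR} gives $\|R(s)^*y\|\le\|S(s)^*y\|+C\int_0^T\|S(t)^*y\|dt$. Therefore
\[
\|y\|^2\le C\int_0^T\|S(s)^*y\|^2ds\le CM^2\big(h\|y\|^2+T\|S(h)^*y\|^2\big).
\]
For small $h$ we obtain $\|y\|\le C\|S(h)^*y\|\le Cc(h)\|W_h^*y\|$, which is the first claim. The second follows because $\Ran W_h$ increases with $h$.
\end{proof}

\section{Controllability Result}

A \emph{control} is an element of $L^2([0,T]\times\Omega;U)$. We denote by $\cU$ the space of \emph{adapted} controls, those for which $u1_{[0,t]}$ is $\cF_t$-measurable for every $t$. As in \eqref{eq1}, we always write $z(t)=x(t)+G(t,x(t-r(t)))$.

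\begin{definition}
A mild solution of \eqref{eq1} is a process $x\in C([-\tau,T];L^2(\Omega;X))$ which equals $\varphi$ on $[-\tau,0]$ and satisfies, for $0\le t\le T$,
\begin{equation}\label{mild}
\begin{split}
x(t)={}&R(t)z(0)-G(t,x(t-r(t)))+\int_0^tR(t-s)\sigma(s)\,dB^H(s)\\
&+\int_0^tR(t-s)\big[Lu(s)+F(s,x(s-\rho(s)))\big]ds .
\end{split}
\end{equation}
\end{definition}

\begin{definition}
The system \eqref{eq1} is controllable by adapted controls if, for every initial process $\varphi$ as in $(\mathcal H.3)$ below and every $x_1\in X$, some $u\in\cU$ gives $x(T)=x_1$ almost surely.
\end{definition}

Conditions $(\mathcal A.1)$, $(\mathcal A.2)$ and the following three are assumed throughout.
\begin{itemize}
\item[$(\mathcal H.1)$] $F:[0,T]\times X\to X$ is Borel, $F(\cdot,0)$ is bounded, and $\|F(t,x)-F(t,y)\|\le C_F\|x-y\|$.
\item[$(\mathcal H.2)$] $G:[0,T]\times X\to X$ is continuous and $\|G(t,x)-G(t,y)\|\le C_G\|x-y\|$. Either $C_G<1$, or $r>0$ on $[0,T]$.
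\item[$(\mathcal H.3)$] $\varphi\in C([-\tau,0];L^2(\Omega,\cF_0;X))$ and $\sigma\in L^2(0,T;\HS)$.
\end{itemize}
The next condition is the invertibility hypothesis of \cite{La}. We assume it only where we say so.
\begin{itemize}
\item[$(\mathcal H.4)$] The operator $W^R$ in \eqref{WR} maps $L^2(0,T;U)$ onto $X$.
\end{itemize}

Our main result is the following.

\begin{theorem}\label{main}
Let $2\le p\le\infty$ and $\frac1p+\frac1q=\frac12$. The following are equivalent.
\begin{itemize}
\item[(a)] The function $h^{H-1/p}c(h)$ belongs to $L^q\big((0,T),dh/h\big)$.
\item[(b)] For every $\sigma\in L^p(0,T;\HS)$, some $u\in\cU$ gives $z(T)=0$.
\end{itemize}
Under $(\mathcal H.4)$ they are also equivalent to:
\begin{itemize}
\item[(c)] For every $\sigma\in L^p(0,T;\HS)$, the system \eqref{eq1} is controllable by adapted controls.
\end{itemize}
If \textup{(a)} fails, there is $\sigma\in L^p(0,T;\HS)$ of rank at most one, independent of $B,F,G,r,\rho$ and $\varphi$, for which no $u\in\cU$ makes $x(T)$ or $z(T)$ deterministic.
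\end{theorem}

\begin{remark}\label{power}
For $p=\infty$, condition (a) reads $\int_0^Th^{2H-1}c(h)^2dh<\infty$. If $c(h)\asymp h^{-a}$, then necessarily $a\ge\frac12$, and (a) means $H-\frac1p>a$. For surjective $L$ this is $p>2/(2H-1)$. Condition (a) never holds for $p=2$, so square integrability of $\sigma$ is never enough by itself. For a single given $\sigma$, see Theorem \ref{reach}.
\end{remark}

The proof uses three lemmas. For $k\ge0$ put
\[
h_k=2^{-k}T,\qquad t_k=T-h_k,\qquad I_k=[t_k,t_{k+1}),
\]
so that $I_k$ has length $h_{k+1}$. The first lemma merges the memory and the drift into one source term.

\begin{lemma}\label{reduce}
Every control $u$ gives a unique mild solution, and its restriction to $[-\tau,t]$ depends only on $u1_{[0,t]}$. Moreover
\begin{equation}\label{semi}
z(t)=S(t)z(0)+\int_0^tS(t-s)[Lu(s)+f_u(s)]\,ds+\int_0^tS(t-s)\sigma(s)\,dB^H(s),
\end{equation}
where, for all controls $u,u'$ and all $t\le T$,
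\begin{equation}\label{fbound}
\begin{gathered}
\|f_u(t)\|_2\le C\Big(1+\int_0^t\|u(s)\|_2\,ds\Big),\\
\|f_u(t)-f_{u'}(t)\|_2\le C\int_0^t\|u(s)-u'(s)\|_2\,ds .
\end{gathered}
\end{equation}
If $u\in\cU$, then $x$, $z$ and $f_u$ are adapted.
\end{lemma}

\begin{proof}
Consider the processes in $C([-\tau,t];L^2(\Omega;X))$ which equal $\varphi$ on $[-\tau,0]$, with the distance $\sup_{0\le s\le t}e^{-\mu s}\|x(s)-x'(s)\|_2$. The right side of \eqref{mild} maps this complete space into itself, by strong continuity, Lemma \ref{lemW} and dominated convergence. Its Lipschitz constant is at most $C_Ge^{-\mu\min r}+MC_F/\mu$, which is less than $1$ for a large $\mu$ independent of $t$. This gives existence, uniqueness and the estimate
\begin{equation}\label{xlip}
\sup_{s\le t}\|x_u(s)-x_{u'}(s)\|_2\le C\int_0^t\|u(s)-u'(s)\|_2\,ds .
\end{equation}
If $u\in\cU$, the map preserves adapted processes, so its fixed point is adapted.

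Now insert Lemma \ref{lemR} in \eqref{mild} and exchange the integrals. For the Wiener integral this is allowed because it is a bounded linear map on $L^2(0,T;\HS)$. We obtain \eqref{semi} with
\begin{align*}
f_u(t)={}&F(t,x(t-\rho(t)))+P(t)z(0)+\int_0^tP(t-s)\sigma(s)\,dB^H(s)\\
&+\int_0^tP(t-s)\big[Lu(s)+F(s,x(s-\rho(s)))\big]ds .
\end{align*}
The second bound in \eqref{fbound} follows from \eqref{xlip}. The first follows by taking $u'=0$, since $\sup_t\|f_0(t)\|_2<\infty$.
\end{proof}

The second lemma constructs the feedback. It uses the condition
\begin{equation}\label{weak}
\int_0^Th\,c(h)^2\,dh<\infty,
\end{equation}
which by monotonicity of $c$ is equivalent to $\sum_kh_k^2c(h_k)^2<\infty$.

\begin{lemma}\label{feedback}
Assume \eqref{weak}. Let $v\in\cU$ and $k_0\ge0$, and let $\bar\sigma\in L^2(0,T;\HS)$ satisfy
\begin{equation}\label{sk}
\sum_kc(h_{k+2})^2s_k<\infty,\qquad\text{where }\ s_k=h_k^{2H-1}\int_{I_k}\|\sigma(s)-\bar\sigma(s)\|^2ds .
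\end{equation}
Put $\bar z(t)=\int_0^tS(t-s)Lv(s)ds+\int_0^tS(t-s)\bar\sigma(s)dB^H(s)$. Then the rule
\begin{equation}\label{law}
u=v\ \text{ on }[0,t_{k_0}),\qquad u=v+N_{h_{k+1}}\big(z(t_k)-\bar z(t_k)\big)\ \text{ on }I_k,\quad k\ge k_0,
\end{equation}
defines a control $u\in\cU$ for which $z(T)=\bar z(T)$.
\end{lemma}

\begin{proof}
By Lemma \ref{reduce}, $z(t_k)$ is determined by the control on $[0,t_k)$. Hence \eqref{law} defines $u$ recursively, $u$ is adapted, and each $E_k=\E\int_0^{t_k}\|u-v\|^2ds$ is finite.

Let $e=z-\bar z$ and $k\ge k_0$. By \eqref{N}, the correction applied on $I_k$ cancels $S(h_{k+1})e(t_k)$. So \eqref{semi} gives
\[
e(t_{k+1})=\int_{I_k}S(t_{k+1}-s)f_u(s)\,ds+\int_{I_k}S(t_{k+1}-s)(\sigma-\bar\sigma)(s)\,dB^H(s).
\]
On $I_k$ we have $\|f_u\|_2^2\le C(1+E_{k+1})$, with $C$ independent of $k$. By Lemma \ref{lemW},
\begin{equation}\label{err}
\|e(t_{k+1})\|_2^2\le C(h_k^2+s_k)(1+E_{k+1}).
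\end{equation}
Since $E_{k+2}-E_{k+1}\le c(h_{k+2})^2\|e(t_{k+1})\|_2^2$, it follows that
\[
1+E_{k+2}\le(1+E_{k+1})\big(1+Cc(h_{k+2})^2(h_k^2+s_k)\big).
\]
The infinite product converges by \eqref{weak} and \eqref{sk}. Thus $(E_k)$ is bounded and $u\in\cU$. In particular $e$ is mean square continuous on $[0,T]$, and \eqref{err} gives $e(T)=0$.
\end{proof}

The third lemma tests the equation against Brownian increments. For $k\ge1$, $y\in X$ and $t_k\le t\le T$, put
\begin{gather*}
o_k(y)=\|W_{h_k}^*y\|,\qquad m_k(y)=\int_0^{h_k}\|S(s)^*y\|\,ds,\\
\kappa_k(t)=h_{k+1}^{-1/2}\int_{t_k}^{t\wedge t_{k+1}}\partial_tK_H(t,s)\,ds .
\end{gather*}
By \eqref{kernel}, each $\kappa_k$ is nonnegative and bounded. Since $\partial_tK_H(t,s)\ge c_H(t-s)^{H-3/2}$,
\begin{equation}\label{kappa}
\int_{I_k}\kappa_k(t)\,dt\ge\gamma_0h_k^H,\qquad\gamma_0=\frac{2^{-H}c_H}{H^2-1/4}.
\end{equation}

\begin{lemma}\label{test}
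Let $u\in\cU$ be such that $x(T)$ or $z(T)$ is deterministic, and fix $n$. There are $(a_k)\in\ell^2$, $\Phi<\infty$ and $k_0$ such that, for all $k\ge k_0$ and $y\in X$,
\begin{equation}\label{testineq}
\Big|\int_{t_k}^T\langle\sigma_n(t),S(T-t)^*y\rangle\,\kappa_k(t)\,dt\Big|\le a_k\,o_k(y)+\Phi\,m_k(y).
\end{equation}
\end{lemma}

\begin{proof}
If $x(T)$ is deterministic, then $z(T)$ is deterministic when $r(T)=0$, and it is $\cF_{(T-r(T))^+}$-measurable when $r(T)>0$. So in every case $z(T)$ is $\cF_{t_{k_0}}$-measurable for some $k_0\ge1$.

The variables $\Delta_k=h_{k+1}^{-1/2}(\beta_n(t_{k+1})-\beta_n(t_k))$ are centered and orthonormal, and $\Delta_k$ is independent of $\cF_{t_k}$. Let $k\ge k_0$. Pair \eqref{semi} at $t=T$ with $\Delta_ky$ and take expectations. The terms $z(T)$ and $z(0)$ disappear, and so do $u(s)$ and $f_u(s)$ for $s\le t_k$. By \eqref{wiener}, It\^o's isometry and Fubini's theorem, the noise contributes the integral in \eqref{testineq}. That integral therefore equals
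\[
-\int_{t_k}^T\big\langle\E[\Delta_ku(s)],L^*S(T-s)^*y\big\rangle ds-\int_{t_k}^T\big\langle\E[\Delta_kf_u(s)],S(T-s)^*y\big\rangle ds .
\]
This proves \eqref{testineq} with $a_k^2=\int_0^T\|\E[\Delta_ku(s)]\|^2ds$ and $\Phi=\sup_s\|f_u(s)\|_2$. By Bessel's inequality, $\sum_ka_k^2\le\E\int_0^T\|u\|^2ds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\nu=H-\frac1p\in(0,1)$. Since $c$ is nonincreasing, (a) is equivalent to
\begin{equation}\label{dyadic}
\big(h_k^\nu c(h_k)\big)_{k\ge0}\in\ell^q,
\end{equation}
and it suffices to check this for a tail of the sequence. We proceed in four steps.

\smallskip
\noindent\emph{Step 1: sufficiency.}
Assume \eqref{dyadic}. Then $h_kc(h_k)\le Ch_k^{1-\nu}$, so \eqref{weak} holds. Let $\sigma\in L^p(0,T;\HS)$ and take $\bar\sigma=0$. H\"older's inequality gives $s_k\le h_k^{2\nu}\|\sigma\|_{L^p(I_k)}^2$. The sequence $\|\sigma\|_{L^p(I_k)}$ is in $\ell^p$, so a second use of H\"older's inequality gives \eqref{sk}. Lemma \ref{feedback} with $v=0$ proves (b).

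Now assume $(\mathcal H.4)$ and let $x_1\in X$. Choose $k_0$ with $h_{k_0}\le r(T)$ if $r(T)>0$, and $k_0=0$ otherwise. Apply the zero control on $[0,t_{k_0})$, and set
\begin{equation}\label{zeta}
\zeta=\begin{cases}x_1+G(T,x(T-r(T)))&\text{if }r(T)>0,\\ x_1+G(T,x_1)&\text{if }r(T)=0.\end{cases}
\end{equation}
This variable is square integrable and $\cF_{t_{k_0}}$-measurable, and it does not depend on the control after $t_{k_0}$. Moreover $z(T)=\zeta$ implies $x(T)=x_1$. This is clear if $r(T)>0$. If $r(T)=0$, then $C_G<1$, so $I+G(T,\cdot)$ is injective.

By Lemma \ref{lemJ} we may take $v=0$ on $[0,t_{k_0})$ and $v=J_{h_{k_0}}\zeta$ on $[t_{k_0},T]$. Then $v\in\cU$ and $\bar z(T)=\zeta$, and Lemma \ref{feedback} proves (c). Observe that the resulting law \eqref{law} does not involve $B$, $F$, $\sigma$ or $H$.

\smallskip
\noindent\emph{Step 2: removal of a lower order term.}
Let $\gamma=\gamma_0/M$. For $k\ge1$, let $d_k$ be the least $d\ge0$ such that
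\begin{equation}\label{dk}
\gamma h_k^\nu\|S(h_k)^*y\|\le d\,o_k(y)+k^2m_k(y)\qquad\text{for all }y\in X,
\end{equation}
with $d_k=\infty$ if there is no such $d$. We claim that (a) holds if some tail of $(d_k)$ belongs to $\ell^q$.

Indeed, in that case $d_j\le D<\infty$ for large $j$. For $h_j\le s\le h_{j-1}$ we have $\|S(s)^*y\|\le M\|S(h_j)^*y\|$. The quantities $o_j(y)$ and $m_j(y)$ are nonincreasing in $j$. Hence, for large $k$,
\[
m_k(y)\le M\sum_{j>k}h_j\|S(h_j)^*y\|\le\frac M\gamma\sum_{j>k}h_j^{1-\nu}\big(D\,o_k(y)+j^2m_k(y)\big).
\]
Because $\nu<1$, the coefficient of $m_k(y)$ on the right is at most $\frac12$ for large $k$. Thus $m_k(y)\le Ch_k^{1-\nu}o_k(y)$. Inserting this in \eqref{dk} and using \eqref{dual}, we get
\[
\gamma h_k^\nu c(h_k)\le d_k+Ck^2h_k^{1-\nu}
\]
for large $k$. This proves \eqref{dyadic}.

\smallskip
\noindent\emph{Step 3: construction of the noise coefficient.}
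Suppose that (a) fails, and put $b_k=\min(d_k/2,k)$. Then $(b_k)\notin\ell^q$. Otherwise $(b_k)$ would be bounded, so $b_k=d_k/2$ for large $k$, and Step 2 would give (a). By the converse of H\"older's inequality there is a nonnegative $(w_k)\in\ell^p$ with
\begin{equation}\label{diverge}
\sum_kw_k^2b_k^2=\infty .
\end{equation}
Adding $1/k$ to $w_k$, we may assume that $w_k\ge1/k$.

If $d_k>0$, then $b_k<d_k$, so there is $y_k\in X$ with
\begin{equation}\label{yk}
\gamma h_k^\nu\|S(h_k)^*y_k\|>b_k\,o_k(y_k)+k^2m_k(y_k).
\end{equation}
If $d_k=0$, put $y_k=0$. For $t\in I_k$ let $g_k(t)=S(T-t)^*y_k/\|S(T-t)^*y_k\|$, with $0/0=0$. Given signs $\varepsilon_k=\pm1$, define $\sigma$ by
\[
\sigma_1=0\ \text{ on }I_0,\qquad\sigma_1=\varepsilon_kw_kh_k^{-1/p}g_k\ \text{ on }I_k\ \ (k\ge1),\qquad\sigma_n=0\ \ (n\ne1).
\]
Then $\sigma\in L^p(0,T;\HS)$. For $n=1$ and $y=y_k$, the integral in \eqref{testineq} is $\sum_{j\ge k}\varepsilon_j\theta_{kj}$, where
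\[
\theta_{kj}=w_jh_j^{-1/p}\int_{I_j}\langle g_j(t),S(T-t)^*y_k\rangle\,\kappa_k(t)\,dt .
\]
Here $\sum_{j\ge k}|\theta_{kj}|<\infty$, because $\sigma_1$ is integrable and $\kappa_k$ is bounded. On $I_k$ we have $M\|S(T-t)^*y_k\|\ge\|S(h_k)^*y_k\|$. So \eqref{kappa} gives
\begin{equation}\label{diag}
\theta_{kk}\ge w_k\gamma h_k^\nu\|S(h_k)^*y_k\| .
\end{equation}

We choose the signs so that
\begin{equation}\label{signs}
\varepsilon_k\sum_{j>k}\varepsilon_j\theta_{kj}\ge0\qquad\text{for every }k\ge1 .
\end{equation}
The conditions with $k\le N$ can be met by setting $\varepsilon_j=1$ for $j>N$ and choosing $\varepsilon_N,\dots,\varepsilon_1$ in turn. By absolute convergence, each condition defines a closed subset of the compact space $\{-1,1\}^{\mathbb N}$. Hence all of them can be met together. The coefficient $\sigma$ so obtained does not depend on $B,F,G,r,\rho$ or $\varphi$.

\smallskip
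\noindent\emph{Step 4: necessity.}
Suppose that, for this $\sigma$, some $u\in\cU$ makes $x(T)$ or $z(T)$ deterministic. Let $k$ be large and $d_k>0$. By \eqref{yk}, \eqref{diag}, \eqref{signs} and Lemma \ref{test},
\[
w_kb_k\,o_k(y_k)+w_kk^2m_k(y_k)<\theta_{kk}\le\Big|\sum_{j\ge k}\varepsilon_j\theta_{kj}\Big|\le a_k\,o_k(y_k)+\Phi\,m_k(y_k).
\]
Since $w_kk^2\ge k\ge\Phi$ for large $k$, this forces $w_kb_k\le a_k$. The same inequality is trivial when $d_k=0$. As $(a_k)\in\ell^2$, we have contradicted \eqref{diverge}. This proves the last assertion of the theorem, and hence that each of (b) and (c) implies (a).
\end{proof}

We turn to a fixed noise coefficient and to random targets. Put
\begin{gather*}
\Xi=\int_0^TS(T-s)\sigma(s)\,dB^H(s),\qquad Z_n(s)=\int_s^TS(T-t)\sigma_n(t)\,\partial_tK_H(t,s)\,dt,\\
\cJ(\sigma)=\sum_n\int_0^T|Z_n(s)|_{T-s}^2\,ds .
\end{gather*}
By \eqref{wiener}, $\Xi=\sum_n\int_0^TZ_n\,d\beta_n$. The next lemma needs no assumption on $c$.

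\begin{lemma}\label{linear}
An $X$-valued variable $\xi$ with expansion \eqref{mrt} belongs to $W_T\cU$ if and only if
\[
\E|\xi_0|_T^2+\sum_n\E\int_0^T|\xi_n(s)|_{T-s}^2\,ds<\infty .
\]
In particular, $\Xi\in W_T\cU$ if and only if $\cJ(\sigma)<\infty$.
\end{lemma}

\begin{proof}
Regard an $\cF_T$-measurable control $v$ as a random element of $L^2(0,T;U)$, and expand it as $v=v_0+\sum_n\int_0^Tv_n(s)d\beta_n(s)$. The variable $v1_{[0,t]}$ is $\cF_t$-measurable exactly when $1_{[0,t]}v_n(s)=0$ for all $n$ and almost all $(s,\omega)$ with $s>t$. Using rational $t$, we see that $v\in\cU$ if and only if each $v_n(s)$ is supported in $[s,T]$, for almost all $(s,\omega)$.

By uniqueness in \eqref{mrt}, $W_Tv=\xi$ means that $W_Tv_0=\xi_0$ and $W_Tv_n(s)=\xi_n(s)$. For $v\in\cU$ this gives $|\xi_0|_T\le\|v_0\|$ and $|\xi_n(s)|_{T-s}\le\|v_n(s)\|$, so the condition is necessary. Conversely, if it holds, take for $v_0$ the least norm preimage of $\xi_0$, and for $v_n(s)$ the least norm preimage of $\xi_n(s)$ supported in $[s,T]$. These define $v\in\cU$ with $W_Tv=\xi$.

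It remains to check measurability. The operators $\Lambda_sv=W_T(1_{[s,T]}v)$ are norm continuous in $s$. By the spectral theorem,
\[
|y|_{T-s}^2=\sup_{\epsilon>0}\big\langle(\epsilon+\Lambda_s\Lambda_s^*)^{-1}y,y\big\rangle,
\]
and when this is finite the least norm preimage is $\lim_{\epsilon\to0}\Lambda_s^*(\epsilon+\Lambda_s\Lambda_s^*)^{-1}y$. Both are Borel functions of $(s,y)$.
\end{proof}

\begin{theorem}\label{reach}
Assume \eqref{weak}. A variable $\xi\in L^2(\Omega,\cF_T;X)$ equals $z(T)$ for some $u\in\cU$ if and only if
\[
\E|\xi_0|_T^2+\sum_n\E\int_0^T|\xi_n(s)-Z_n(s)|_{T-s}^2\,ds<\infty .
\]
In particular, a point $x_1\in X$ is such a value if and only if $x_1\in\Ran W_T$ and $\cJ(\sigma)<\infty$. If $(\mathcal H.4)$ also holds, then \eqref{eq1} is controllable by adapted controls if and only if $\cJ(\sigma)<\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{linear}, the first assertion says that the values of $z(T)$ form the set $\Xi+W_T\cU$. Lemma \ref{feedback} with $\bar\sigma=\sigma$ shows that every element of this set is attained.

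Conversely, let $u\in\cU$. Put $\eta_0=z(0)$ and $\eta_k=\int_{I_{k-1}}S(t_k-s)f_u(s)ds$ for $k\ge1$. Then $\eta_k$ is $\cF_{t_k}$-measurable and $\|\eta_k\|_2\le Ch_k$. By \eqref{weak}, the control $w$ equal to $-N_{h_{k+1}}\eta_k$ on $I_k$ belongs to $\cU$. By \eqref{N},
\[
W_Tw=\sum_{k\ge0}S(h_k)\eta_k=S(T)z(0)+\int_0^TS(T-s)f_u(s)\,ds .
\]
So \eqref{semi} gives $z(T)=\Xi+W_T(u+w)$.

Now assume $(\mathcal H.4)$, and choose $k_0$ as in Step 1 above. If $\cJ(\sigma)<\infty$, take $v^0\in\cU$ with $W_Tv^0=-\Xi$. Apply $v^0$ on $[0,t_{k_0})$ and define $\zeta$ by \eqref{zeta}. Lemma \ref{feedback}, with $\bar\sigma=\sigma$ and $v=v^0+1_{[t_{k_0},T]}J_{h_{k_0}}\zeta$, gives $z(T)=\zeta$. Hence $x(T)=x_1$.

If instead we know that some $u\in\cU$ makes $x(T)$ deterministic, then $z(T)$ is $\cF_{t_{k_0}}$-measurable. By Lemma \ref{lemJ} it lies in $W_T\cU$. It also lies in $\Xi+W_T\cU$, so $\Xi\in W_T\cU$ and $\cJ(\sigma)<\infty$.
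\end{proof}

Suppose that some nonzero $y\in D(A^*)$ satisfies $L^*y=0$. Then $\|L^*S(s)^*y\|\le Cs$, so $c(h)\ge C^{-1}h^{-3/2}$ for small $h$, and condition (a) fails. In this case the obstruction can be made explicit.

\begin{proposition}\label{obstruct}
Let $y\in D(A^*)$ and $L^*y=0$. Suppose that, for some $n$, $\sigma_n$ is continuous at $T$ and $\langle\sigma_n(T),y\rangle\ne0$. Then no $u\in\cU$ makes $x(T)$ or $z(T)$ deterministic.
\end{proposition}

\begin{proof}
Near $T$, the function $\langle\sigma_n(t),S(T-t)^*y\rangle$ has constant sign and stays away from zero. By \eqref{kappa}, the left side of \eqref{testineq} is at least $C^{-1}h_k^H$ for large $k$. The right side would be $O(h_k^{3/2})+O(h_k)$, which is impossible since $H<1$.
\end{proof}

Finally we consider controls which may anticipate, as in \cite{La}.

\begin{theorem}\label{antic}
Assume $(\mathcal H.4)$ and $\liminf_{h\to0}h^{3/2}c(h)=0$. Then for every $x_1\in X$ there is a control, not necessarily adapted, for which $x(T)=x_1$.
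\end{theorem}

\begin{proof}
Take $h\le\delta$ with $c(h)<\infty$, where $\delta$ is given by Lemma \ref{lemJ}, and with $h\le r(T)$ if $r(T)>0$. For $\eta\in L^2(\Omega;X)$, let $u_\eta$ vanish before $T-h$ and equal $J_h\eta$ afterwards. The variable $\zeta$ in \eqref{zeta} does not depend on $\eta$. By \eqref{semi}, $z(T)=\eta+\Psi(\eta)$, where
\[
\Psi(\eta)=S(T)z(0)+\Xi+\int_0^TS(T-s)f_{u_\eta}(s)\,ds .
\]
By \eqref{fbound}, $f_{u_\eta}-f_{u_{\eta'}}$ vanishes before $T-h$, and afterwards its norm is at most $Ch^{1/2}c(h)\|\eta-\eta'\|_2$. So $\Psi$ has Lipschitz constant at most $Ch^{3/2}c(h)$, with $C$ independent of $h$. For a suitable $h$, the map $\eta\mapsto\zeta-\Psi(\eta)$ is a contraction. Its fixed point gives $z(T)=\zeta$, hence $x(T)=x_1$.
\end{proof}

\begin{remark}\label{counter}
Hypothesis $(\mathcal H.4)$ alone does not suffice. Take $B=0$, $G=0$, $\sigma=0$ and $\rho=0$. Let $y\in D(A^*)$ be a unit vector with $L^*y=0$, and put $F(t,x)=-\langle x,A^*y\rangle y$. Then $\frac d{dt}\langle x(t),y\rangle=0$ for every control, so the system is not controllable.

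This applies to the double integrator $A(x^1,x^2)=(0,x^1)$, $Lu=(u,0)$ on $\R^2$, with $y=(0,1)$. All hypotheses of \cite[Theorem 3.3]{La} are then satisfied, so that theorem does not hold as stated. Here $c(h)\asymp h^{-3/2}$ \cite{Se88}, so the exponent in Theorem \ref{antic} cannot be improved.
\end{remark}

\section{Examples}

In the first two examples $B(t)=b(t)A$, where $b$ is bounded and has a bounded, uniformly continuous derivative. The maps $F$ and $G$ act by composition with continuous real functions $f(t,\cdot)$ and $g(t,\cdot)$, Lipschitz uniformly in $t$, so that $(\mathcal H.1)$ and $(\mathcal H.2)$ hold.

\subsection{A heat equation with memory}

Consider, as in \cite{La}, the equation
\[
\partial_tz=\partial_\xi^2z+\int_0^tb(t-s)\partial_\xi^2z(s)\,ds+f(t,x(t-\tau_2))+Lu+\sigma\,\frac{dB^H}{dt}
\]
on $(0,\pi)$, where $z=x+g(t,x(t-\tau_1))$ vanishes at both ends. Here $X=L^2(0,\pi)$, and $-A$ has eigenvalues $\mu_j=j^2$ with orthonormal eigenfunctions $\chi_j$.

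Let $U=X$ and $L=(-A)^{-\alpha}$ with $\alpha\ge0$. The operator $W_hW_h^*$ is diagonal, and
\[
|y|_h^2=\sum_j\frac{2\mu_j^{1+2\alpha}}{1-e^{-2\mu_jh}}\langle y,\chi_j\rangle^2,\qquad c(h)^2=\sup_j\frac{2\mu_j^{1+2\alpha}}{e^{2\mu_jh}-1}\asymp h^{-1-2\alpha}.
\]
Thus $\Ran W_T=D((-A)^{\frac12+\alpha})$. The case $\alpha=0$ and Lemma \ref{lemR} show that $\Ran W^R\subset H_0^1(0,\pi)$ for \emph{every} bounded control operator. So $(\mathcal H.4)$ always fails for this equation.

Theorem \ref{main} still applies. For every $\sigma\in L^p$ an adapted control gives $z(T)=0$, if and only if $H>\frac12+\alpha+\frac1p$.

Now let $\alpha<\frac12$, so that \eqref{weak} holds, and let $\sigma$ be constant. We claim that $x_1\in X$ is a value of $z(T)$ for some $u\in\cU$ if and only if
\begin{equation}\label{heat}
x_1\in D\big((-A)^{\frac12+\alpha}\big)\qquad\text{and}\qquad\sum_{n,j}\mu_j^{1+2\alpha-2H}\langle\sigma_n,\chi_j\rangle^2<\infty .
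\end{equation}
For $L=I$ the second condition is automatic, and the attainable points are exactly those of $H_0^1(0,\pi)$.

Since $\mu/(1-e^{-2\mu h})\asymp\mu+1/h$, Theorem \ref{reach} reduces the claim to
\[
\int_0^T\Big(\int_s^Te^{-\mu(T-t)}\partial_tK_H(t,s)\,dt\Big)^2\Big(\mu+\frac1{T-s}\Big)ds\asymp\mu^{1-2H},\qquad\mu\ge1 .
\]
Let $\phi(a)=\int_0^ae^{\theta-a}\theta^{H-3/2}d\theta$. This function is $O(a^{H-1/2})$ at zero and $O(a^{H-3/2})$ at infinity. By \eqref{kernel}, the inner integral equals $c_H\mu^{1/2-H}\phi(\mu(T-s))$ times a factor between $1$ and $(T/s)^{H-1/2}$. The range $s<T/2$ therefore contributes $O(\mu^{-1})$. The range $s>T/2$ contributes a quantity comparable to
\[
\mu^{1-2H}\int_0^{\mu T/2}\phi(a)^2(1+a^{-1})\,da .
\]
The integrand is positive, and it is integrable on $(0,\infty)$ because $\frac12<H<1$. This proves \eqref{heat}.

\subsection{A transport equation controlled from a small set}

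Let $X=U=L^2(\R/\mathbb Z)$ and $A=-\partial_\xi$. Let $L$ be multiplication by the indicator of
\[
\mathcal O=\bigcup_{n\ge1}\ \bigcup_{0\le j<2^n}\big(j2^{-n},\,j2^{-n}+\epsilon2^{-(1+\alpha)n}\big),
\]
where $0<\alpha<2$, $0<\epsilon\le1$ and $\epsilon\sum_{n\ge1}2^{-\alpha n}\le\frac12$. The measure of $\mathcal O$ can be arbitrarily small. The group $S$ is unitary, and for $h\le1$ the operator $W_hW_h^*$ is multiplication by $|\mathcal O\cap(\xi-h,\xi)|$. Hence $c(h)^{-2}$ is the least measure of $\mathcal O$ in an arc of length $h$, and $\|J_h\|=c(h)$.

Every arc of length $2^{1-n}$ contains an arc of generation $n$, so $c(2^{1-n})^{-2}\ge\epsilon2^{-(1+\alpha)n}$. On the other hand, the first $n$ generations have at most $2^n$ components and total measure at most $\frac12$. They therefore miss some arc of length $2^{-n-1}$. That arc meets at most $3\cdot2^{k-n-1}$ arcs of generation $k>n$. Summing over $k$ gives $c(2^{-n-1})^{-2}\le C2^{-(1+\alpha)n}$. Thus
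\[
c(h)\asymp h^{-(1+\alpha)/2}\qquad\text{as }h\to0 .
\]

By Lemma \ref{lemR}, replacing $S$ by $R$ changes $W_h$ by $O(h^{3/2})$ in norm. Since $h^{3/2}\|J_h\|\to0$, the modified operator is onto for small $h$. So $(\mathcal H.4)$ holds.

By Theorem \ref{antic}, anticipating controls reach every point of $X$. By Theorem \ref{main}, adapted controls do so for all bounded $\sigma$ if and only if
\[
H>\frac{1+\alpha}2 .
\]
Every number in $(\frac12,1)$ thus occurs as a critical Hurst parameter, and the two notions of controllability differ when $2H-1\le\alpha<2$.

\subsection{Finite dimensional systems}

Let $X=\R^d$, $U=\R^m$, $B=0$ and $G=0$. Let $\sigma$ be constant, and let $F=LF_0$, where $F_0$ is $U$-valued and satisfies $(\mathcal H.1)$. Then \eqref{eq1} is controllable by adapted controls if and only if
\[
\operatorname{rank}[L,AL,\dots,A^{d-1}L]=d\qquad\text{and}\qquad\sigma_n\in\Ran L\ \text{ for every }n .
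\]

Indeed, the drift can be absorbed in the control, so the terminal states form the set $S(T)\varphi(0)+\Xi+W_T\cU$. Taking expectations shows that controllability forces $W_T$ to be onto, which is Kalman's rank condition. The condition on $\sigma$ is necessary by Proposition \ref{obstruct}.

Conversely, assume both conditions. By Lemma \ref{linear} it is enough to show that $\cJ(\sigma)<\infty$. Write $\sigma_n=Lv_n$ with $\sum\|v_n\|^2<\infty$. The components of $\theta\mapsto L^*S(h\theta)^*y$ solve the linear differential equation given by the characteristic polynomial of $hA$, whose coefficients are continuous in $h\in[0,T]$. By compactness, the supremum and $L^2$ norms on $[0,1]$ are uniformly equivalent on these solutions. Hence
\[
\sup_{s\le h}\|L^*S(s)^*y\|\le Ch^{-1/2}\|W_h^*y\| .
\]
Together with \eqref{dual} and \eqref{kernel}, this gives
\[
|Z_n(s)|_{T-s}\le C\|v_n\|\,(T-s)^{-1/2}K_H(T,s)\le C\|v_n\|\,s^{\frac12-H}(T-s)^{H-1}.
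\]
The last function is square integrable since $\frac12<H<1$, and so $\cJ(\sigma)<\infty$.

\end{document}
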